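\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\calC}{\mathcal{C}}

\begin{document}

\title[A Greedy Proof of the Hypergraph Separator Theorem]
{A Greedy Proof of the Hypergraph Separator Theorem and a Simpler CSP-SAT Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kouck\'y, R\"odl and Talebanfard proved that for fixed $r \ge 2$, a hypergraph with $m$ edges of size at most $r$ and maximum degree $o(\sqrt m)$ can be split into components of at most $m/2$ edges by deleting at most $(\frac12-\epsilon_r)m+o(m)$ edges, where $\epsilon_r=(1-2^{-1/r})^r$. We give a short proof that uses no probability. It makes one greedy pass over the vertices, and its analysis amounts to expanding a square. The proof works for maximum degree $o(m)$ and finds the separator in deterministic polynomial time. The same pass gives a deterministic algorithm, running in time $d^{(1-2^{-r})m+o(m)}$, for $m$-variable CSPs with domain size $d\ge2$, arity $o(m)$ and at most $r$ constraints per variable. This implies the CSP-SAT theorem of the same authors.
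\end{abstract}

\maketitle

\section{Introduction}

A $(d,k)$-CSP has $m$ variables over a domain of size $d$ and a list of constraints, each given by a truth table on at most $k$ variables. Its satisfiability can be decided by trying all $d^m$ assignments, and an algorithm that needs only $d^{(1-\epsilon)m+o(m)}$ steps is said to have \emph{savings} $\epsilon$. The savings of general algorithms such as Sch\"oning's~\cite{Sch99} tend to zero as $d$ grows. Kouck\'y, R\"odl and Talebanfard~\cite{KRT21} showed that this loss can be avoided when each variable occurs in at most $r$ constraints, for fixed $r\ge 2$ and $k=o(\sqrt m)$. Their savings are
$$\epsilon_r := (1-2^{-1/r})^r,$$
with a deterministic algorithm for $d\ge3$ and a randomized one for $d=2$. Their deterministic savings for $d=2$ are $2\epsilon_r^2$.

The purpose of this note is to give a simpler proof of this result and of the separator theorem behind it. Both come out stronger. For the first, note that $\epsilon_r<0.3^r<2^{-r}$.

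\begin{thm}[CSP-SAT algorithm, see Theorem~\ref{thm:csp}]
\label{thm:intro-csp}
Fix $r\ge2$, and let $d\ge 2$ and $k=o(m)$. For $m$-variable $(d,k)$-CSPs with at most $r$ constraints per variable, satisfiability can be decided deterministically in time $d^{(1-2^{-r})m+o(m)}$.
\end{thm}

\begin{thm}[Hypergraph separator theorem, see Theorem~\ref{thm:sep}]
\label{thm:intro-sep}
Fix $r\ge2$. Given a hypergraph with $m$ edges of size at most $r$ and maximum degree $o(m)$, one can find in deterministic polynomial time at most $(\frac12-\epsilon_r)m+o(m)$ edges whose deletion leaves no component with more than $m/2$ edges.
\end{thm}

In~\cite{KRT21} the second theorem is proved for maximum degree $o(\sqrt m)$, and the separator is found either in expected polynomial time or in deterministic time $2^{(1-2\epsilon_r^2)m+o(m)}$. A separate result of that paper, which we neither use nor reprove, shows that $\epsilon_r$ is the best possible constant in Theorem~\ref{thm:intro-sep}.

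Both theorems follow once we can divide the vertices of a hypergraph into two sides that each contain many edges. We begin with a fractional division, in which a share $p$ of every vertex is on the first side. The fractional numbers of edges on the two sides form a point in the plane. We then assign the vertices one at a time, keeping this point as close as we can to where it started. The two choices for a vertex move the point in opposite directions, so one of them adds at most the squared length of the move to the squared distance from the start. Summing over the vertices finishes the argument.

\bigskip
\noindent{\bf Comparison with the original proof.} The only earlier proof we know of is the one in~\cite{KRT21}. It pads the hypergraph to make it uniform, samples a set of vertices, and applies a martingale inequality of Alon, Kim and Spencer~\cite{AKS97} to two edge counts. The deterministic algorithm is a separate exhaustive search, analyzed by an entropy estimate, and its cost forces a case distinction in the CSP application. Here the padding, the concentration inequality, the search and the case distinction all disappear. They are replaced by Lemma~\ref{lm:greedy}, whose proof relies on no outside result and is itself the algorithm. The same lemma replaces the recursive construction in~\cite{KRT21} of tree-like resolution refutations for Tseitin formulas (Section~\ref{sec:res}).

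\bigskip
\noindent{\bf Earlier work on the method.} From~\cite{KRT21} we take the hypergraph of a CSP, the strategy of branching until the CSP falls apart, and the idea of obtaining a separator by trimming a bipartition with bias $2^{-1/r}$. The greedy step is the classical one for balancing vectors in the Euclidean norm; see Spencer~\cite{Spe77} and Alon and Spencer~\cite[Chapter~2]{AS}. The quantities we apply it to are conditional expectations, in the tradition of Erd\H os and Selfridge~\cite{ES73}. Our observation is that this step needs the edge counts to be affine only in one vertex at a time, and that nothing more is required for the theorems above.

Controlling several edge counts at once is the subject of \emph{judicious partitions}. Bollob\'as and Scott~\cite{BS04} treat bounded degree. K\"uhn and Osthus~\cite{KO07} treat unbiased partitions of graphs of degree $o(m)$ by bounding variances, applying Chebyshev's inequality, and then derandomizing with conditional second moments. That route could also be adapted to our setting, but the greedy pass needs none of these three steps and never considers pairs of edges. Rounding of fractional partitions also appears in recent work of Lin and Zeng~\cite{LZ26}.

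\section{Preliminaries}

The edges of a hypergraph $H=(V,E)$ are nonempty subsets of $V$. Repeated edges are allowed and are counted with multiplicity, and we assume $m=|E|\ge1$. For $S\subseteq V$, the edges contained in $S$ form the set $E(S)$. The degree $\deg(v)$ is the number of edges containing $v$. If all edges have size at most $r$ and all degrees are at most $k$, then
\begin{equation}
\label{eq:deg}
\sum_{v\in V}\deg(v)^2\le k\sum_{v\in V}\deg(v)=k\sum_{e\in E}|e|\le rkm.
\end{equation}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm on $\mathbb R^2$.

\section{Hypergraph Separator Theorem}

\begin{defi}[\cite{KRT21}]
A set $R\subseteq E$ is a \emph{balanced separator} of $H=(V,E)$ if no connected component of $(V,E\setminus R)$ has more than $|E|/2$ edges.
\end{defi}

All our results come from the following lemma.

\begin{lem}
\label{lm:greedy}
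Let $H=(V,E)$ have $m$ edges of size at most $r$ and maximum degree at most $k$, and let $p\in[0,1]$ be rational. In deterministic polynomial time one can partition $V$ into sets $A$ and $B$ with
$$|E(A)|\ge p^rm-\sqrt{2rkm}\qquad\text{and}\qquad |E(B)|\ge(1-p)^rm-\sqrt{2rkm}.$$
\end{lem}

\begin{proof}
For $x\in[0,1]^V$ define
$$F(x):=\Big(\sum_{e\in E}\prod_{v\in e}x_v,\ \sum_{e\in E}\prod_{v\in e}(1-x_v)\Big)\in\mathbb R^2.$$
The two coordinates of $z:=F(p,\dots,p)$ are at least $p^rm$ and $(1-p)^rm$, respectively. Start with $x=(p,\dots,p)$. For each vertex $v$ in turn, change $x_v$ to $0$ or to $1$, whichever leaves $F(x)$ closer to $z$.

Consider the step at $v$, and let $u:=F(x)-z$ just before it. As $F$ is affine in $x_v$, adding $t$ to $x_v$ adds $tw$ to $F(x)$, for a vector $w$ independent of $t$. Only edges containing $v$ contribute to $w$, each by at most $1$ in absolute value per coordinate, so $\|w\|^2\le2\deg(v)^2$. The two options are $t=-p\le0$ and $t=1-p\ge0$. One of them has $t\langle u,w\rangle\le0$, and for it
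$$\|u+tw\|^2=\|u\|^2+2t\langle u,w\rangle+t^2\|w\|^2\le\|u\|^2+2\deg(v)^2.$$
The option we choose does at least as well.

Initially $F(x)=z$, so by~\eqref{eq:deg} we finish with $\|F(x)-z\|^2\le2rkm$. At that point $F(x)=(|E(A)|,|E(B)|)$ for $A:=\{v:x_v=1\}$ and $B:=\{v:x_v=0\}$, and both bounds follow. The procedure evaluates $F$ at $2|V|+1$ points of $\{0,p,1\}^V$, which takes polynomial time in exact arithmetic.
\end{proof}

\begin{thm}
\label{thm:sep}
Fix $r\ge2$, and let $H$ have $m$ edges of size at most $r$ and maximum degree at most $k$. In deterministic polynomial time one can find a balanced separator of $H$ of size at most
$$\Big(\frac12-\epsilon_r\Big)m+2\sqrt{2rkm}+r.$$
\end{thm}

For $k=o(m)$ this is Theorem~\ref{thm:intro-sep}. For general $k$ it improves the error term $O_r(k\sqrt m)$ recorded in~\cite{KRT21}.

\begin{proof}
Let $p$ be $2^{-1/r}$ rounded down to a multiple of $1/m$. Then $(1-p)^r\ge\epsilon_r$, and $p^r\ge\frac12-\frac rm$ because $t\mapsto t^r$ has slope at most $r$ on $[0,1]$. With $\delta:=\sqrt{2rkm}$, Lemma~\ref{lm:greedy} gives
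$$|E(A)|\ge \frac m2-r-\delta\qquad\text{and}\qquad|E(B)|\ge\epsilon_rm-\delta.$$
From each of $E(A)$ and $E(B)$ keep $\lfloor m/2\rfloor$ edges, or all of them if there are fewer, and let $R$ consist of all other edges of $H$. Every component of $(V,E\setminus R)$ lies inside $A$ or inside $B$, so $R$ is a balanced separator. Both lower bounds above are below $\lfloor m/2\rfloor$, so they also hold for the edges kept. Subtracting them from $m$ gives $|R|\le(\frac12-\epsilon_r)m+2\delta+r$.
\end{proof}

\section{A CSP-SAT Algorithm}

Let $\Psi$ be a $(d,k)$-CSP with variable set $X$ and constraint set $\calC$, where $|X|=m$ and $d\ge2$. (For $d=1$ there is only one assignment to test.) We say that $\Psi$ has \emph{frequency} at most $r$ if no variable occurs in more than $r$ constraints. Constraints without variables can be evaluated at once, and an unused variable can be given a unary constraint that is always true, so we assume that neither occurs. Then $|\calC|\le rm$, and for fixed $r$ the input length is $|\Psi|\le(md^k)^{O(1)}$.

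The hypergraph $H_\Psi$ has vertex set $\calC$ and one edge for each variable, consisting of the constraints in which that variable occurs. It has $m$ edges of size at most $r$ and maximum degree at most $k$. We could branch on a balanced separator of $H_\Psi$, as in~\cite{KRT21}. It is both simpler and faster to use the partition itself, with $p=1/2$. Put
$$D:=(1-2^{-r})m+\sqrt{2rkm}.$$

\begin{prop}
\label{prp:split}
If $\Psi$ has frequency at most $r$, then in deterministic polynomial time one can find partitions $\calC=A\cup B$ and $X=Z\cup X_A\cup X_B$ such that the constraints in $A$ use only variables of $Z\cup X_A$, those in $B$ use only variables of $Z\cup X_B$, and each of these two sets has size at most $D$.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lm:greedy} to $H_\Psi$ with $p=1/2$. Let $X_A$ and $X_B$ be the variables whose edges lie in $E(A)$ and $E(B)$, respectively, and let $Z$ be the rest. No constraint in $A$ uses a variable of $X_B$, and $|Z\cup X_A|=m-|E(B)|\le D$. The same holds with $A$ and $B$ exchanged.
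\end{proof}

\begin{thm}
\label{thm:csp}
Fix $r\ge2$. Satisfiability of an $m$-variable $(d,k)$-CSP $\Psi$ with $d\ge2$ and frequency at most $r$ can be decided deterministically in time $|\Psi|^{O(1)}d^D$. For $k=o(m)$ this is $d^{(1-2^{-r})m+o(m)}$.
\end{thm}

\begin{proof}
Compute the partitions of Proposition~\ref{prp:split}. For each assignment $\rho$ to $Z$, try all assignments to $X_A$ to see whether $A$ can be satisfied under $\rho$. Then do the same for $X_B$ and $B$. Accept if both searches succeed for some $\rho$. This is correct because, once $\rho$ is fixed, $A$ and $B$ have no free variable in common. The number of assignments tried is at most
$$d^{|Z|}\big(d^{|X_A|}+d^{|X_B|}\big)\le2d^D.$$
If $k=o(m)$, then $\sqrt{2rkm}=o(m)$ and $|\Psi|=d^{o(m)}$.
\end{proof}

\noindent{\bf Remark.} The counting and maximization problems are solved in the same time. For the first, multiply the numbers of solutions found on the two sides and sum over $\rho$. For the second, add the optima of the two sides and maximize over $\rho$.

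\medskip
\noindent{\bf Remark.} Theorem~\ref{thm:csp} remains true if $r\ge1$ is a fixed real number bounding only the \emph{average} frequency. Indeed, \eqref{eq:deg} and $|\calC|\le rm$ use only $\sum_e|e|\le rm$. By the AM--GM inequality this also gives $\sum_e q^{|e|}\ge q^rm$ for $q\in[0,1]$, which is the only other fact about edge sizes used in Lemma~\ref{lm:greedy}.

\section{Upper Bounds for Tree-like Resolution}
\label{sec:res}

The CNF representation of a $(2,k)$-CSP has one clause for each falsifying row of each truth table. A \emph{decision tree} for an unsatisfiable CNF queries variables and names, at each leaf, a clause falsified by the answers. It is folklore that such a tree yields a tree-like resolution refutation with no more clauses than the tree has nodes. To obtain it, work upwards from the leaves. At a node querying $y$, resolve the clauses of the two children if both mention $y$, and otherwise take one that does not. Each node receives a clause falsified by the path leading to it, so the root receives the empty clause.

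\begin{thm}
\label{thm:res}
Fix $r\ge2$ and let $k=o(m)$. Given an unsatisfiable $m$-variable $(2,k)$-CSP of frequency at most $r$, a tree-like resolution refutation of its CNF representation can be constructed deterministically in time $2^{(1-2^{-r})m+o(m)}$.
\end{thm}

\begin{proof}
Take the partitions of Proposition~\ref{prp:split} and query all of $Z$. For each outcome $\rho$, one of the two searches in the proof of Theorem~\ref{thm:csp} fails, say the one for $A$. Below $\rho$ query all of $X_A$. Every resulting leaf assigns all the variables of $A$ and violates one of its constraints, so it falsifies a clause. The tree has depth at most $D$. Running the searches, building the tree and converting it take time $|\Psi|^{O(1)}2^D$.
\end{proof}

A Tseitin formula on a graph has a Boolean variable for each edge and prescribes, at each vertex, the parity of the incident variables. Its frequency is $2$, which gives the following.

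\begin{cor}
Given an unsatisfiable Tseitin formula on a graph with $m$ edges and maximum degree $o(m)$, a tree-like resolution refutation can be constructed deterministically in time $2^{3m/4+o(m)}$.
\end{cor}

The corresponding exponent in~\cite{KRT21}, for maximum degree $o(\sqrt m)$, is $(1-2\epsilon_2)m+o(m)$, where $1-2\epsilon_2\approx0.828$.

\section{Conclusion}

A single greedy rounding gives the separator theorem of~\cite{KRT21} when started near $p=2^{-1/r}$, and the algorithmic and resolution bounds when started at $p=1/2$. We have not tried to optimize the savings in these applications. They still vanish as $r$ grows, so the argument does not settle the question raised in~\cite{KRT21} of whether $(d,k)$-SAT with unrestricted frequency admits savings independent of $d$.

\end{document}
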